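# Exchange Properties and Covariances of Gibbs Distributions on Lattices and Network Flows

Claude

*Autonomous unpublished manuscript*

Keywords: discrete convex analysis, network flow, Graver basis, negative association

## Abstract

Murota–Shioura (2001) showed that a positive definite quadratic form is M$^\natural$-convex exactly when the inverse of its matrix is a diagonally dominant M-matrix. This inverse is the covariance matrix of a Gaussian distribution. We show that the link between exchange and covariance reaches far beyond quadratic functions.

Suppose that a function with finite domain in the integer lattice admits, for each direction outside a set $G$, an exchange that depends on the direction only. Then the variance of every observable under its Gibbs distribution is a sum of squares of positively weighted differences, each square involving one direction of $G$. This applies to separable convex costs on any lattice, with $G$ the Graver basis, and yields a sharp Efron–Stein inequality.

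For network flows with convex arc costs, either bounded and integral or real, the terminal flows are negatively associated and have a Laplacian covariance matrix. In the integral case the partition function satisfies the M-convex exchange axiom with a sum in place of a maximum. Moreover, a unit change of supply moves the Gibbs distribution along a single augmenting path. An example shows that the Laplacian property fails for general M-convex functions.

## Contents

1. Introduction
2. Results
3. Conjugacy at Positive Temperature
4. Gibbs Distributions in Real Variables
5. Proofs

## 1 Introduction

The Gibbs distribution of a function $f$ is the probability distribution proportional to $e^{-f}$. For $f(x)=\frac12x^{\rm T}Ax$ on $\mathbf R^n$, with $A$ positive definite, it is a Gaussian distribution with covariance matrix $A^{-1}$. This paper studies how exchange properties of a general $f$ are reflected in the covariances of its Gibbs distribution.

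Let $N=\{1,\dots,n\}$, and let $\chi_i$ be the $i$-th unit vector. A function $f:\mathbf Z^N\to\mathbf R\cup\{+\infty\}$ with nonempty domain is M-convex [17] if it satisfies:

> **(M-EXC)** $\forall x,y\in{\rm dom}\,f$, $\forall i\in{\rm supp}^+(x-y)$, $\exists j\in{\rm supp}^-(x-y)$:
> $$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$

The standard example is the minimum cost of a flow in a network with convex arc costs, as a function of the flows at the terminals.

Murota and Shioura [19] determined the quadratic M-convex functions. In probabilistic terms, their Theorem 2.14 says that a positive definite form on the real hyperplane $\sum_i x_i=0$ is M-convex if and only if the covariance matrix $B$ of its Gibbs distribution is a *Laplacian*:
$$b_{ij}\le0\quad(i\ne j),\qquad \sum_{j}b_{ij}=0\quad(i\in N).$$
Laplacians are the matrices of quadratic L-convex functions, and they define Dirichlet forms. Over the integers, M-convexity is a strictly stronger condition [19, Theorem 4.6 and Remark 4.11], namely
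$$a_{ij}+a_{kl}\ge\min\{a_{ik}+a_{jl},\ a_{il}+a_{jk}\}\qquad(\{i,j\}\cap\{k,l\}=\emptyset).\tag{1.1}$$

Matrix inversion has two nonlinear extensions. One is the Legendre–Fenchel transformation, under which M-convexity corresponds to L-convexity in full generality [17, 20]. The other is the passage from $f$ to the covariance of $e^{-f}$. Here the correspondence breaks down, since two elements of a uniformly random base of a matroid can be positively correlated [22].

The proofs in [19] use a special feature of quadratic functions: the exchange for $x$ and $y$ can be chosen from $x-y$ alone. Our main result, Theorem 2.1, shows that this feature suffices. It gives an exact formula for all covariances, with an arbitrary set of directions in place of the vectors $\chi_i-\chi_j$.

The minimum-cost function of a network need not have this feature. The cost of the flow itself does have it, with cycles as the directions. Hence the Laplacian structure survives in nonlinear networks, provided that we sum over the internal flows instead of minimizing over them. We obtain the following results.

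- The partition function of a network with bounded integral flows and convex costs satisfies a sum version of (M-EXC) (Theorem 2.5).
- The terminal flows are negatively associated, and the logarithm of their Laplace transform is L-convex (Theorems 2.6 and 3.1). For instance, each row of a uniformly random contingency table with prescribed margins is negatively associated.
- On any lattice, resampling along Graver lines has a spectral gap bounded below independently of the separable convex costs. We find the best bound (Theorem 2.4).
- For positive definite forms, (1.1) holds exactly when all the associated discrete Gaussian distributions have Laplacian covariance (Theorem 2.9). The real and integer classes of [19] are thus described by the same criterion.

Special cases of the network results are known. A network with one inner vertex describes independent log-concave variables conditioned on their sum, as studied by Efron [8] and Joag-Dev–Proschan [14]. Competing urns are treated by Kahn–Neiman [15] and Chan [6]. The theory of stable polynomials [3, 21] applies when the weights on each arc have a real-rooted generating polynomial. This already excludes an arc with uniform weight on $\{0,1,2\}$.

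For general log-concave weights, Lorentzian polynomials [4, 5, 13] give log-concavity in the directions $\chi_i-\chi_j$ and a local negative correlation inequality with an extra factor 2. They also give spectral gaps for matroids and for polymatroids with factorial weights [1, 7]. The counterparts of our results for minimization are the sign rules of Gale–Politof [10] and the Graver optimality criterion [18].

The proof conditions two independent samples on their sum, and then repeats this operation. On $\{0,1\}^n$ the operation is the folding used by van den Berg–Gandolfi [2]. The idea of iterating it to obtain correlation inequalities is due to Gandolfi [11]. Leake–Mohammadi Yekta [16] prove log-concavity along lines for totally unimodular systems. We cite that preprint from memory, and its method may be related to ours. No novelty is claimed for the log-concavity in Lemma 5.3.

Section 2 states the results in integer variables. Section 3 treats conjugacy and gives counterexamples, and Section 4 passes to real variables. The proofs for Sections 2 and 4 are collected in Section 5.

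## 2 Results

### 2.1 Definitions and Notation

Let $E$ be a finite set. For $x\in\mathbf R^E$ and $S\subseteq E$, we write $x(S)=\sum_{e\in S}x_e$, $x|_S$ for the restriction, and $\chi_S$ for the characteristic vector. The sets ${\rm supp}^+(x)$ and ${\rm supp}^-(x)$ index the positive and negative components. A *root* is a vector $\chi_i-\chi_j$ with $i\ne j$. For a function $u$ we put
$$\Delta_gu(x)=u(x+g)-u(x).$$
A *$g$-step* of a set $K$ is a point $x$ with $x,x+g\in K$.

A random vector $X$ is *negatively associated* if ${\rm Cov}(u(X|_I),v(X|_J))\le0$ whenever $I,J$ are disjoint and $u,v$ are bounded, continuous and nondecreasing. Suppose that such a vector has finite second moments and a constant sum of components. Then its covariance matrix is a Laplacian, as one sees by truncating the coordinate functions.

We write $d'\sqsubseteq d$ if each $d'_e$ lies between $0$ and $d_e$. The *Graver basis* $\mathcal G(L)$ of a lattice $L\subseteq\mathbf Z^E$ is the set of $\sqsubseteq$-minimal elements of $L\setminus\{\mathbf0\}$. It is finite and symmetric. Every $d\in L$ is a sum of elements $g\in\mathcal G(L)$ with $g\sqsubseteq d$ (see [24]).

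A *cost function on $L$* is a function with nonempty domain of the form
$$f(\xi)=\begin{cases}\sum_{e\in E}f_e(\xi_e)&(\xi\in\xi^0+L),\\+\infty&(\text{otherwise}).\end{cases}$$
Here $\xi^0\in\mathbf Z^E$, and each $f_e$ is convex on a finite interval of integers and $+\infty$ outside it.

### 2.2 The Covariance Formula

Let $G\subseteq\mathbf Z^E\setminus\{\mathbf0\}$ satisfy $G=-G$. We consider the following property of $f:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$:

> **($G$-EXC$_{\rm d}$)** $\forall d\in\mathbf Z^E\setminus(G\cup\{\mathbf0\})$, $\exists d'\in\mathbf Z^E\setminus\{\mathbf0,d\}$, $\forall x\in\mathbf Z^E$:
> $$f(x)+f(x+d)\ge f(x+d')+f(x+d-d').$$

The order of the quantifiers matters: $d'$ may not depend on $x$. The condition holds trivially for a vector $d$ that is not a difference of two points of ${\rm dom}\,f$.

**Theorem 2.1.** *Let $f$ have finite nonempty domain and satisfy* ($G$-EXC$_{\rm d}$). *Then there are finitely many vectors $g_t\in G$, and nonnegative functions $\lambda_t$ on the $g_t$-steps of ${\rm dom}\,f$, with the following property. Under the Gibbs distribution of $f$, all $u,v:{\rm dom}\,f\to\mathbf R$ satisfy*
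$${\rm Cov}(u,v)=\sum_t\Big(\sum_x\lambda_t(x)\,\Delta_{g_t}u(x)\Big)\Big(\sum_y\lambda_t(y)\,\Delta_{g_t}v(y)\Big).\tag{2.1}$$

In one variable, (2.1) is a form of Hoeffding's covariance identity [12]. In several variables, its content is that all weights are nonnegative and no term mixes two directions.

**Corollary 2.2.** *Let $f$ be as in Theorem 2.1, and let $\xi$ have its Gibbs distribution.*

(i) *If $\Delta_gu(x)\,\Delta_gv(y)\ge0$ for all $g\in G$ and all $g$-steps $x,y$ of ${\rm dom}\,f$, then ${\rm Cov}(u,v)\ge0$.*

(ii) *The covariance matrix of $\xi$ is a nonnegative combination of the matrices $gg^{\rm T}$ $(g\in G)$.*

(iii) *Let $H_1,\dots,H_r$ be subgroups of $\mathbf Z^E$, and let $\alpha_k\ge0$ satisfy $\sum_{k:\,g\in H_k}\alpha_k\ge1$ for all $g\in G$. Then every $u$ satisfies*
$${\rm Var}(u)\le\sum_{k=1}^r\alpha_k\,{\rm E}\big[{\rm Var}(u\mid\xi+H_k)\big].$$

For independent coordinates and the coordinate axes as subgroups, (iii) is the Efron–Stein inequality [9].

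**Proposition 2.3.** *The property* ($G$-EXC$_{\rm d}$) *holds in each of the following cases.*

(i) *$f$ is a cost function on $L$, and $G=\mathcal G(L)$.*

(ii) *$f$ is L$^\natural$-convex, and $G=\{\pm\chi_S\mid\emptyset\ne S\subseteq E\}$.*

(iii) *$f$ is the restriction of $\frac12x^{\rm T}Ax-p^{\rm T}x$ to the integer points of a box with $x(N)=0$, the symmetric matrix $A$ satisfies (1.1), and $G$ is the set of roots.*

In case (i), Corollary 2.2 is sharp, and it also yields a coupling.

**Theorem 2.4.** *Let $L\subseteq\mathbf Z^E$ be a nonzero lattice, and put $s=|\mathcal G(L)|/2$.*

(i) *The covariance matrices of the cost functions on $L$ generate the same convex cone as the matrices $gg^{\rm T}$ $(g\in\mathcal G(L))$.*

(ii) *Consider the Markov chain that chooses $g\in\mathcal G(L)$ uniformly and resamples $\xi$ from the Gibbs distribution conditioned on $\xi+\mathbf Zg$. Its spectral gap is at least $1/s$ for every cost function on $L$, and equals $1/s$ for some cost function.*

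(iii) *Fix a cost function, $e\in E$ and $k\in\mathbf Z$. If both $\xi_e=k$ and $\xi_e=k+1$ have positive probability, then the two conditional distributions can be coupled so that the samples always differ by one element of $\mathcal G(L)$.*

Chains of the type in (ii) were studied by Stanley–Windisch [23]. The number $s$ can be exponential in $|E|$, so (ii) is not in general a polynomial-time sampling result.

### 2.3 Network Flows and the Exchange Axiom

Fix a set $N\subseteq E$ of at least two *terminals* such that $\xi(N)=0$ for all $\xi\in L$. We consider the condition:

> **(ROOT)** For every $g\in\mathcal G(L)$, the vector $g|_N$ is zero or a root.

Networks provide the main example. Take a directed graph with a set $N$ of terminal vertices. Add a new vertex and an arc from it to each terminal, and index these arcs by $N$. Let $L$ be the lattice of integral circulations. Its Graver basis consists of the signed incidence vectors of simple cycles. A simple cycle visits the new vertex at most once, so (ROOT) holds. Cosets of $L$ correspond to prescribed supplies at the vertices.

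For a cost function $f$ on $L$ and $x\in\mathbf Z^N$, define the minimum cost and the partition function by
$$F(x)=\min\{f(\xi)\mid\xi|_N=x\},\qquad Z(x)=\sum_{\xi:\ \xi|_N=x}e^{-f(\xi)}.$$
The sum version of the exchange axiom is:

> **(M-EXC$_\Sigma$)** $\forall x,y\in\mathbf Z^N$, $\forall i\in{\rm supp}^+(x-y)$:
> $$Z(x)Z(y)\le\sum_{j\in{\rm supp}^-(x-y)}Z(x-\chi_i+\chi_j)\,Z(y+\chi_i-\chi_j).$$

**Theorem 2.5.** *The following conditions on $(L,N)$ are equivalent.*

(a) (ROOT) *holds.*

(b) *$F$ is M-convex for every cost function on $L$.*

(c) *$Z$ satisfies* (M-EXC$_\Sigma$) *for every cost function on $L$.*

**Theorem 2.6.** *Assume* (ROOT). *Let $\xi$ have the Gibbs distribution of a cost function on $L$, and put $X=\xi|_N$. Then $X$ is negatively associated, its covariance matrix is a Laplacian, and every function $u$ satisfies*
$${\rm Var}(u(X))\le\sum_{i<j}{\rm E}\big[{\rm Var}\big(u(X)\mid X_l\ (l\ne i,j)\big)\big].\tag{2.2}$$

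These conclusions remain true after any components of $\xi$ are conditioned to lie in intervals, since this produces another cost function.

The next statement is the probabilistic form of the successive shortest path principle.

**Corollary 2.7.** *Consider integral flows in a directed graph with finite capacities and convex arc costs. Suppose that the supply vectors $b$ and $b+\chi_i-\chi_j$ are both feasible, where $i\ne j$. Then their Gibbs distributions can be coupled so that the two flows always differ by one unit along a simple path from $i$ to $j$. The path may traverse arcs in either direction.*

**Example 2.8.** Nonnegative integer matrices with row sums $r$ and column sums $c$ are flows in a complete bipartite graph. A simple cycle uses either no entry of a given row or two entries with opposite signs. By Theorem 2.6, each row of a uniformly random such matrix is negatively associated. This remains true under arbitrary bounds on the entries.

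By Theorem 2.5, the number $T(r,c)$ of these matrices satisfies (M-EXC$_\Sigma$) as a function of $(r,-c)$. In particular, for distinct rows $i,j,k$,
$$T(r+\chi_i+\chi_j-2\chi_k,\,c)\,T(r,c)\le T(r+\chi_i-\chi_k,\,c)\,T(r+\chi_j-\chi_k,\,c).$$
The Lorentzian property gives this inequality with a factor 2 on the right. □

### 2.4 Quadratic Functions

Put $\Lambda=\{x\in\mathbf Z^N\mid x(N)=0\}$.

**Theorem 2.9.** *Let $A$ be symmetric and positive definite on $\{x\in\mathbf R^N\mid x(N)=0\}$. For $\beta>0$ and $p\in\mathbf R^N$, let $\mu_{\beta,p}$ be the Gibbs distribution of $\beta(\frac12x^{\rm T}Ax-p^{\rm T}x)$ on $\Lambda$. The following are equivalent.*

(a) *$A$ satisfies (1.1), that is, its quadratic form is M-convex over the integers.*

(b) *Every $\mu_{\beta,p}$ is negatively associated.*

(c) *The covariance matrix of every $\mu_{\beta,p}$ is a Laplacian.*

## 3 Conjugacy at Positive Temperature

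A convex function $\Phi:\mathbf R^N\to\mathbf R$ is *L-convex* if it is submodular and $\Phi(p+\lambda\mathbf1)=\Phi(p)+\lambda r$ for some constant $r$. Its conjugate $\Phi^\bullet(x)=\sup_p\{p^{\rm T}x-\Phi(p)\}$ is then M-convex in real variables [20].

**Theorem 3.1.** *Assume* (ROOT), *and let $Z$ be the partition function of a cost function $f$ on $L$. Then*
$$\Phi(p)=\log\sum_xZ(x)\,e^{p^{\rm T}x}$$
*is L-convex, and $\Phi^\bullet$ is M-convex in real variables.*

*Proof.* The Hessian of $\Phi$ at $p$ is the covariance matrix of $\xi|_N$ for the cost function $f(\xi)-p^{\rm T}(\xi|_N)$. It is a Laplacian by Theorem 2.6, so $\Phi$ is convex and submodular. Since $x(N)$ is constant on the support of $Z$, the function $\Phi$ has constant slope in the direction $\mathbf1$. □

Let $\Phi_\beta$ be the function obtained from $\beta f$. Then $\beta^{-1}\Phi_\beta(\beta p)\to F^\bullet(p)$ as $\beta\to\infty$. The classical L-convexity of $F^\bullet$ is therefore the zero-temperature limit of Theorem 3.1.

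In the opposite direction no network is needed.

**Theorem 3.2.** *The Gibbs distribution of an L$^\natural$-convex function on $\mathbf Z^N$ with finite domain has covariance matrix $\sum_{S}c_S\chi_S\chi_S^{\rm T}$ with all $c_S\ge0$.*

*Proof.* Combine Proposition 2.3 (ii) with Corollary 2.2 (ii). □

Each summand is the matrix of a quadratic M$^\natural$-convex function over the integers.

**Remark 3.3.** Theorems 2.6 and 3.1 become false if $Z$ is replaced by $e^{-F}$. Take the directed cycle $1\to2\to3\to4\to1$ with all vertices as terminals and arc flows in $\{0,1\}$. Let the cost be $-p^{\rm T}x$, where $x_i$ is the net outflow at $i$ and $(e^{p_i})=(4,2,1,2)$.

The four arc flows are independent, with means $\frac23,\frac23,\frac13,\frac13$. Hence $X_1$ and $X_3$ are independent, with means $\frac13$ and $-\frac13$. Every feasible terminal vector comes from exactly one flow, except $\mathbf0$, which comes from two flows of probability $4/81$ each.

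Passing to $e^{-F}$ deletes one of these two flows. This multiplies all first and second moments by $a=81/77$, so
$${\rm Cov}(X_1,X_3)=(a^2-a)/9>0,$$
although $F$ is M-convex. In particular, Theorem 2.1 fails if $d'$ is allowed to depend on $x$. □

**Remark 3.4.** The sum in (M-EXC$_\Sigma$) cannot be replaced by a maximum. In the same network with $p=\mathbf0$, take $x=\mathbf0$, $y=(1,-1,1,-1)$ and $i=2$. The inequality reads $2\le1+1$. □

## 4 Gibbs Distributions in Real Variables

Let $V$ be the real span of a nonzero lattice $L\subseteq\mathbf Z^E$, and let $\xi^0\in\mathbf R^E$. Let $f(\xi)=\sum_ef_e(\xi_e)$ with convex functions $f_e:\mathbf R\to\mathbf R\cup\{+\infty\}$. Assume that the integral of $e^{-f}$ over $\xi^0+V$ is positive and finite. Let $\xi$ have density proportional to $e^{-f}$ on $\xi^0+V$.

**Theorem 4.1.** (i) *The covariance matrix of $\xi$ is a nonnegative combination of the matrices $gg^{\rm T}$ $(g\in\mathcal G(L))$.*

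(ii) *If linear subspaces $H_1,\dots,H_r$ cover $\mathcal G(L)$, then every square-integrable $u$ satisfies*
$${\rm Var}(u)\le\sum_k{\rm E}\big[{\rm Var}(u\mid\xi+H_k)\big].$$

(iii) *If* (ROOT) *holds, then $X=\xi|_N$ is negatively associated, has a Laplacian covariance matrix, and satisfies (2.2) for square-integrable $u$.*

No smoothness or strict convexity is assumed. For example, the theorem applies to the uniform distribution on a transportation polytope with positive margins.

For a network, (i) says that the covariance matrix is a nonnegative combination of squares of cycles. Suppose that every simple cycle through two given arcs traverses them in opposite directions. Then their flows are nonpositively correlated. If every such cycle traverses them in the same direction, their flows are nonnegatively correlated. These are the substitutes and complements of [10].

## 5 Proofs

### 5.1 Proofs for the Covariance Formula

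#### 5.1.1 Proof of Theorem 2.1

For each nonzero $d\notin G$, fix a vector $d'$ as in ($G$-EXC$_{\rm d}$). Let $\mathcal W$ be the set of nonnegative functions $w$ on $\mathbf Z^E$, with finite nonempty support, such that
$$w(x)\,w(x+d)\le w(x+d')\,w(x+d-d')\tag{5.1}$$
for all $x$ and all nonzero $d\notin G$. Then $e^{-f}\in\mathcal W$. We write ${\rm Cov}_w$ for the covariance under the distribution proportional to $w$.

For a finite set $K$, let $\mathcal D(K)$ be the set of functionals
$$D(u)=\sum_x\lambda(x)\,\Delta_gu(x)\qquad(u\in\mathbf R^K),$$
where $g\in G$ and $\lambda$ is a nonnegative function on the $g$-steps of $K$. Let $\mathcal C(K)$ be the convex cone of finite sums of bilinear forms $(u,v)\mapsto D(u)D(v)$ with $D\in\mathcal D(K)$. It suffices to prove
$${\rm Cov}_w\in\mathcal C({\rm supp}\,w)\qquad(w\in\mathcal W).\tag{5.2}$$

Let $w\in\mathcal W$ have support $K$. For $m\in K+K$ put
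$$K_m=K\cap(m-K),\qquad w_m(x)=w(x)\,w(m-x),$$
$$u_m(x)=u(x)-u(m-x)\qquad(x\in K_m).$$
Let $\pi_w$ be the distribution of $X+Y$, where $X$ and $Y$ are independent with distribution proportional to $w$.

**Lemma 5.1.** (i) *The cone $\mathcal C(K)$ is closed.*

(ii) *The function $w_m$ belongs to $\mathcal W$ and has support $K_m$.*

(iii) *If $B\in\mathcal C(K_m)$, then the form $(u,v)\mapsto B(u_m,v_m)$ belongs to $\mathcal C(K)$.*

(iv) *For all $u,v$,*
$${\rm Cov}_w(u,v)=\frac12\sum_m\pi_w(m)\,{\rm Cov}_{w_m}(u_m,v_m).\tag{5.3}$$

*Proof.* (i) Only finitely many $g$ have a step in $K$. Thus $\mathcal D(K)$ is a finite union of finitely generated cones, and it is closed. The cone $\mathcal C(K)$ is generated by the matrices $DD^{\rm T}$ with $D\in\mathcal D(K)$ and $\|D\|=1$. These form a compact set of matrices of trace one, so they generate a closed convex cone.

(ii) Inequality (5.1) at the point $m-x-d$ is inequality (5.1) for the function $w(m-\cdot)$ at the point $x$. Multiply it by (5.1) for $w$ at $x$.

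(iii) We have
$$\Delta_gu_m(x)=\Delta_gu(x)+\Delta_gu(m-x-g).$$
If $x$ is a $g$-step of $K_m$, then both $x$ and $m-x-g$ are $g$-steps of $K$. Hence $u\mapsto D(u_m)$ belongs to $\mathcal D(K)$ for each $D\in\mathcal D(K_m)$.

(iv) We have
$${\rm Cov}_w(u,v)=\tfrac12{\rm E}\big[(u(X)-u(Y))(v(X)-v(Y))\big].$$
Given $X+Y=m$, the distribution of $X$ is proportional to $w_m$, and the two factors are $u_m(X)$ and $v_m(X)$. The reflection $x\mapsto m-x$ preserves $w_m$ and changes the signs of $u_m$ and $v_m$. Both factors therefore have conditional mean zero. □

We prove (5.2) by induction on $|K|$. If $|K|=1$, the covariance is zero.

In general, every term of (5.3) with $K_m\ne K$ belongs to $\mathcal C(K)$, by the induction hypothesis and Lemma 5.1 (ii), (iii). The equality $K_m=K$ forces $m$ to be twice the barycenter of $K$, so it holds for at most one $m$. If it holds for none, we are done. Otherwise let $c$ be this vector. It remains to treat the term $m=c$.

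Put $W=w_c/\max w_c$. For $k\ge0$ define
$$W^{(k)}(x)=W(x)^{2^k},\qquad s_k=\sum_{x\in K}W^{(k)}(x),$$
$$T_k(u,v)=\sum_{x\in K}W^{(k)}(x)\,u_c(x)\,v_c(x).$$
Since $W(x)=W(c-x)$, we have $(W^{(k)})_c=W^{(k+1)}$. Thus every $W^{(k)}$ belongs to $\mathcal W$ and has support $K$. By the same symmetry,
$$T_k(u,v)=s_k\,{\rm Cov}_{W^{(k)}}(u_c,v_c).$$
The remaining term is a positive multiple of $T_0$, so we must show that $T_0\in\mathcal C(K)$.

Apply (5.3) to $W^{(k)}$ and the functions $u_c,v_c$. As before, the terms with $m\ne c$ are forms of $\mathcal C(K)$, now evaluated at $(u_c,v_c)$. By Lemma 5.1 (iii) with $m=c$, they also belong to $\mathcal C(K)$ as forms in $(u,v)$.

For the term $m=c$, we have $(u_c)_c=2u_c$ and $\pi_{W^{(k)}}(c)=s_{k+1}/s_k^2$. This term therefore equals $2T_{k+1}/s_k^2$. Multiplying by $s_k$, we obtain
$$T_k-\frac2{s_k}T_{k+1}\in\mathcal C(K).$$
Iteration gives
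$$T_0-\theta_kT_k\in\mathcal C(K),\qquad\theta_k=\prod_{j<k}\frac2{s_j}.\tag{5.4}$$

Let $M=\{x\mid W(x)=1\}$. This set is nonempty and invariant under $x\mapsto c-x$, and $s_j\ge|M|$ for all $j$. In particular $\theta_k\le2^k$, so $\theta_kW(x)^{2^k}\to0$ for every $x\notin M$. Only the points of $M$ can contribute to the limit of $\theta_kT_k$.

[Case 1: $|M|\ge3$] Here $\theta_k\le(2/3)^k$, so $\theta_kT_k\to0$.

[Case 2: $|M|=1$] The point of $M$ is $c/2$, where $u_c$ vanishes. Again $\theta_kT_k\to0$.

[Case 3: $|M|=2$] Write $M=\{x,x+d\}$. If $d\notin G$, then (5.1) for $W$ shows that $x+d'$ is a third point of $M$. Hence $d\in G$. The reflection $z\mapsto c-z$ has at most one fixed point, so it interchanges $x$ and $x+d$. Thus
$$u_c(x+d)=-u_c(x)=\Delta_du(x).$$
The sequence $\theta_k$ is nonincreasing and has a limit $\theta\ge0$. Therefore
$$\theta_kT_k(u,v)\to2\theta\,\Delta_du(x)\,\Delta_dv(x).$$

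In each case $\theta_kT_k$ converges to a form $T_\infty\in\mathcal C(K)$. By (5.4) and Lemma 5.1 (i), $T_0-T_\infty\in\mathcal C(K)$. Hence $T_0\in\mathcal C(K)$. □

#### 5.1.2 Proof of Corollary 2.2

Write (2.1) as ${\rm Cov}(u,v)=\sum_tD_t(u)D_t(v)$. Under the hypothesis of (i), every term is nonnegative.

For (ii), take coordinate functions as $u$ and $v$. The covariance matrix is then $\sum_t\big(\sum_x\lambda_t(x)\big)^2g_tg_t^{\rm T}$.

For (iii), put $h_k={\rm E}[u\mid\xi+H_k]$. If $g_t\in H_k$, then $D_t(h_k)=0$. Hence
$$\sum_{t:\,g_t\in H_k}D_t(u)^2=\sum_{t:\,g_t\in H_k}D_t(u-h_k)^2\le{\rm Var}(u-h_k)={\rm E}\big[{\rm Var}(u\mid\xi+H_k)\big].$$
Multiply by $\alpha_k$ and sum over $k$. □

#### 5.1.3 Proof of Proposition 2.3

(i) The condition is trivial for $d\notin L$. For a nonzero $d\in L\setminus\mathcal G(L)$, choose $d'\in L\setminus\{\mathbf0,d\}$ with $d'\sqsubseteq d$. The inequality then holds in each coordinate, by the convexity of $f_e$.

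(ii) An L$^\natural$-convex function satisfies translation submodularity [17, Chapter 7]:
$$f(p)+f(q)\ge f((p-\alpha\mathbf1)\vee q)+f(p\wedge(q+\alpha\mathbf1))\qquad(\alpha=0,1,2,\dots),$$
where $\vee$ and $\wedge$ denote the componentwise maximum and minimum. With $p=x+d$ and $q=x$, this is the required inequality for $d'=(d-\alpha\mathbf1)\vee\mathbf0$.

Take $\alpha=0$ if $d$ has components of both signs. Take $\alpha=1$ if $d\ge\mathbf0$ and some component is at least 2. In both cases $d'\notin\{\mathbf0,d\}$. The case $d\le\mathbf0$ follows, because a valid choice $d'$ for $d$ gives the valid choice $-d'$ for $-d$.

(iii) Put $q(x)=\frac12x^{\rm T}Ax$. We need only consider a nonzero $d\in\Lambda$ that is not a root. By [19, Theorem 4.6], $q$ satisfies (M-EXC) on $\Lambda$. Applying it to $d$ and $\mathbf0$, we find a root $d'\sqsubseteq d$ with $q(d)\ge q(d')+q(d-d')$.

If $x$ and $x+d$ lie in ${\rm dom}\,f$, then so do $x+d'$ and $x+d-d'$, and
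$$f(x)+f(x+d)-f(x+d')-f(x+d-d')=q(d)-q(d')-q(d-d')\ge0.\qquad\square$$

#### 5.1.4 Proof of Theorem 2.4

For $g\in\mathcal G(L)$, let $f^g$ be the cost function that is zero on $\{\xi\in L\mid\xi\sqsubseteq g\}$ and $+\infty$ elsewhere. Its domain is $\{\mathbf0,g\}$, so its covariance matrix is $gg^{\rm T}/4$. Together with Corollary 2.2 (ii), this proves (i).

The chain in (ii) has Dirichlet form
$$\frac1s\sum_{\pm g}{\rm E}\big[{\rm Var}(u\mid\xi+\mathbf Zg)\big],$$
where the sum is over the $s$ opposite pairs in $\mathcal G(L)$. This is at least ${\rm Var}(u)/s$ by Corollary 2.2 (iii). For $f^g$ only the pair $\pm g$ contributes, and equality holds.

For (iii), restrict $f_e$ to $\{k,k+1\}$. Let $\mu_0,\mu_1$ be the two conditional distributions, with supports $\Omega_0,\Omega_1$. For $S\subseteq\Omega_0$ put
$$\Gamma(S)=\Omega_1\cap(S+\mathcal G(L)).$$
Let $u$ be the indicator function of $S\cup\Gamma(S)$, and let $v(\xi)=\xi_e$. Consider the $g$-steps of $\Omega_0\cup\Omega_1$ for $g\in\mathcal G(L)$.

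- If $g_e=0$, then $\Delta_gv=0$.
- If $g_e=1$, then $\Delta_gv=1$ and $\Delta_gu\ge0$.
- If $g_e=-1$, then $\Delta_gv=-1$ and $\Delta_gu\le0$.
- If $|g_e|\ge2$, there is no $g$-step.

Corollary 2.2 (i) gives ${\rm Cov}(u,v)\ge0$, which means $\mu_1(\Gamma(S))\ge\mu_0(S)$. This holds for every $S$. By the max-flow min-cut theorem, $\mu_0$ can be transported to $\mu_1$ along pairs whose difference lies in $\mathcal G(L)$. □

### 5.2 Proofs for Network Flows

#### 5.2.1 Proofs of Theorem 2.6 and Corollary 2.7

**Lemma 5.2.** *Let $f$ be as in Theorem 2.1, and suppose that $g|_N$ is zero or a root for every $g\in G$. Then $\xi|_N$ is negatively associated.*

*Proof.* Let $u$ and $v$ be nondecreasing functions of $\xi|_I$ and $\xi|_J$, where $I,J\subseteq N$ are disjoint. If $g$ vanishes on $I$ or on $J$, then $\Delta_gu=0$ or $\Delta_gv=0$. Otherwise $g|_N=\pm(\chi_i-\chi_j)$ with $i\in I$ and $j\in J$, so $\Delta_gu(x)\Delta_gv(y)\le0$ for all $x,y$. Apply Corollary 2.2 (i) to $u$ and $-v$. □

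This lemma gives the first two assertions of Theorem 2.6. For (2.2), apply Corollary 2.2 (iii) with unit weights to the subgroups
$$H_{ij}=\{d\in\mathbf Z^E\mid d_l=0\ \ (l\in N\setminus\{i,j\})\},$$
which cover $\mathcal G(L)$ by (ROOT).

For Corollary 2.7, add an arc $e$ from $j$ to $i$ with zero cost and $\xi_e\in\{0,1\}$, and prescribe the supply $b$. Conditioning on $\xi_e=0$ and on $\xi_e=1$ gives the two distributions in question. By Theorem 2.4 (iii), they can be coupled to differ by a simple cycle through $e$. Deleting $e$ leaves the required path. □

#### 5.2.2 Proof of Theorem 2.5

**Lemma 5.3.** *Assume* (ROOT). *For a cost function $f$ on $L$ and $i\in N$, put $P(k)=\sum_{\xi:\,\xi_i=k}e^{-f(\xi)}$. Then the support of $P$ is an interval, and $P(k-1)P(k+1)\le P(k)^2$ for all $k$.*

*Proof.* Let $\xi,\eta\in{\rm dom}\,f$, and write $\eta-\xi$ as a sum of Graver elements $g\sqsubseteq\eta-\xi$. Add them to $\xi$ one at a time. All intermediate points lie in ${\rm dom}\,f$, and the $i$-th component changes by at most one at each step. Thus the support is an interval.

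For the inequality we may assume $P(k-1)P(k+1)>0$. Consider the lattice
$$L'=\{(d,a,b)\in\mathbf Z^E\times\mathbf Z^2\mid d\in L,\ a+b=d_i\}.$$
We claim that $ab\le0$ for each $(d,a,b)\in\mathcal G(L')$. Otherwise we may assume $a,b>0$. Then $d_i>0$, so by (ROOT) some $g\in\mathcal G(L)$ with $g\sqsubseteq d$ has $g_i=1$. The vector $(g,1,0)\in L'$ contradicts the minimality of $(d,a,b)$.

Give $(\xi,a,b)$ the cost $f(\xi)$ when $a+b=\xi_i$, $a\in\{0,1\}$ and $b\in\{k-1,k\}$, and the cost $+\infty$ otherwise. This is a cost function on $L'$. By the claim and Corollary 2.2 (ii), ${\rm Cov}(a,b)\le0$. The four values of $(a,b)$ have weights $P(k-1),P(k),P(k),P(k+1)$. Hence this covariance is a positive multiple of $P(k-1)P(k+1)-P(k)^2$. □

[(a) ⟹ (c)] Fix $x,y$ and $i\in{\rm supp}^+(x-y)$. Let $Q$ be the box of integer vectors between $x\wedge y$ and $x\vee y$. For each $m\in{\rm dom}\,f+{\rm dom}\,f$ with $m|_N=x+y$, define
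$$\nu_m(z)=\sum_{\xi:\ \xi|_N=z}e^{-f(\xi)-f(m-\xi)}\qquad(z\in Q).$$
Grouping pairs of vectors by their sum gives
$$Z(z)\,Z(x+y-z)=\sum_m\nu_m(z)\qquad(z\in Q).$$
It is therefore enough to prove, for each $\nu=\nu_m$ with $\nu(x)>0$, that
$$\nu(x)\le\sum_{j\in{\rm supp}^-(x-y)}\nu(x-\chi_i+\chi_j).\tag{5.5}$$

The function $f(\xi)+f(m-\xi)$, restricted by $\xi|_N\in Q$, is a cost function on $L$. Its partition function is $\nu$, and $\nu(z)=\nu(x+y-z)$. Put $P(k)=\sum_{z:\,z_i=k}\nu(z)$. By symmetry, $P(y_i)=P(x_i)>0$. Since $y_i\le x_i-1$, Lemma 5.3 gives
$$P(x_i-1)\ge P(x_i).$$

By Theorem 2.4 (iii) and (ROOT), we can couple the terminal vectors $X$ and $X'$, conditioned on $X_i=x_i$ and $X'_i=x_i-1$, so that always $X'=X-\chi_i+\chi_j$ for some $j\ne i$. When $X=x$, the condition $X'\in Q$ forces $x_j<y_j$. Hence
$$\frac{\nu(x)}{P(x_i)}\le\sum_{j\in{\rm supp}^-(x-y)}\frac{\nu(x-\chi_i+\chi_j)}{P(x_i-1)}.$$
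Together with $P(x_i-1)\ge P(x_i)$, this proves (5.5).

[(c) ⟹ (b)] Let $Z_\beta$ be the partition function of $\beta f$. Then $-\beta^{-1}\log Z_\beta\to F$ as $\beta\to\infty$. In the limit, (M-EXC$_\Sigma$) for $Z_\beta$ becomes (M-EXC) for $F$.

[(b) ⟹ (a)] Let $g\in\mathcal G(L)$ with $g|_N\ne\mathbf0$. For the cost function $f^g$ of Section 5.1.4, the domain of $F$ is $\{\mathbf0,g|_N\}$. Since $g(N)=0$, the vector $g|_N$ has a positive component. By (M-EXC) applied to $g|_N$ and $\mathbf0$, the domain contains a root. That root must be $g|_N$. □

### 5.3 Proof of Theorem 2.9

[(a) ⟹ (b) ⟹ (c)] By Proposition 2.3 (iii) and Lemma 5.2, the distribution $\mu_{\beta,p}$ conditioned on $[-R,R]^N$ is negatively associated. Letting $R\to\infty$ gives (b). Then (c) follows, because $x(N)=0$ on $\Lambda$.

[(c) ⟹ (a)] Put $q(x)=\frac12x^{\rm T}Ax$. Call a nonzero $d\in\Lambda$ *irreducible* if $q(d)<q(z)+q(d-z)$ for all $z\in\Lambda\setminus\{\mathbf0,d\}$. For such $d$, take $p=Ad/2$. Then
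$$q(z)-p^{\rm T}z=\tfrac12\{q(z)+q(d-z)-q(d)\}$$
vanishes at $\mathbf0$ and $d$ and is positive elsewhere on $\Lambda$. As $\beta\to\infty$, the covariance matrix of $\mu_{\beta,p}$ tends to $dd^{\rm T}/4$, by dominated convergence.

By (c), $d_id_j\le0$ for $i\ne j$, so $d$ is an integer multiple of a root. A multiple $kr$ of a root $r$ with $k\ge2$ is not irreducible, as $z=r$ shows. Thus every irreducible vector is a root.

Only finitely many values of $q$ on $\Lambda$ lie below any given bound. By induction on $q(d)$, every nonzero $d\in\Lambda$ is therefore a sum of roots $r_t$ with $\sum_tq(r_t)\le q(d)$.

Put $q_{ij}=q(\chi_i-\chi_j)$, and let $\rho_{ij}$ be the shortest-path distance in the complete graph with these lengths. Regard the roots $r_t$ as unit flows, and decompose their total into paths and cycles. This gives
$$q(\chi_i+\chi_j-\chi_k-\chi_l)\ge\min\{\rho_{ik}+\rho_{jl},\ \rho_{il}+\rho_{jk}\}\qquad(\{i,j\}\cap\{k,l\}=\emptyset).\tag{5.6}$$

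We claim that $q_{kl}=\rho_{kl}$ for all $k,l$. Otherwise, among the pairs with $q_{kl}>\rho_{kl}$, choose one that has a shortest path with the fewest edges. Let $i$ be an inner vertex of that path. Then $q_{ik}=\rho_{ik}$ and $q_{il}=\rho_{il}$, and their sum is $\rho_{kl}$. By the parallelogram law,
$$q(2\chi_i-\chi_k-\chi_l)=2q_{ik}+2q_{il}-q_{kl}<\rho_{ik}+\rho_{il}.$$
This contradicts (5.6) with $j=i$.

The left side of (5.6) equals $q_{ik}+q_{jl}+q_{il}+q_{jk}-q_{ij}-q_{kl}$. Hence
$$q_{ij}+q_{kl}\le\max\{q_{ik}+q_{jl},\ q_{il}+q_{jk}\}.$$
Substituting $q_{ij}=\frac12(a_{ii}+a_{jj})-a_{ij}$ gives (1.1). □

### 5.4 Proof of Theorem 4.1

After a translation we may assume $\xi^0=\mathbf0$. The density is log-concave on $V$. It is therefore bounded, has finite second moments, and is continuous outside the boundary of its convex support.

For large $R$ and $k$, let $\mu_{R,k}$ be the distribution proportional to $e^{-f}$ on $k^{-1}L\cap[-R,R]^E$. After scaling by $k$, it is the Gibbs distribution of a cost function on $L$. Let $k\to\infty$ and then $R\to\infty$. By convergence of Riemann sums and dominated convergence, the expectations of bounded continuous functions converge to those for $\xi$. The same holds for the first and second moments.

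The cone generated by the finitely many matrices $gg^{\rm T}$ is closed. Hence (i) follows from Corollary 2.2 (ii).

For (ii), let $u$ be bounded and continuous, and let each $h_j$ be bounded, continuous and invariant under $H_j$. A conditional expectation minimizes the mean square error, so Corollary 2.2 (iii) gives
$${\rm Var}(u)\le\sum_j{\rm E}\big[(u-h_j)^2\big]$$
under every $\mu_{R,k}$. The inequality passes to the limit. Bounded continuous functions are dense in $L^2$, both for the distribution of $\xi$ and for its image in $\mathbf R^E/H_j$. The inequality therefore extends to square-integrable $u$ with $h_j={\rm E}[u\mid\xi+H_j]$.

For (iii), negative association passes to the limit from Theorem 2.6 and gives the Laplacian property. Inequality (2.2) follows from (ii), applied to the real spans of the subgroups $H_{ij}$. □
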